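# Preemptive Scheduling of Stochastic Vector Jobs and Coflows: A Constant Ratio from One Sample under Independence, and O(log log m) in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector job has components on several of $m$ machines and is complete when all of them are. We minimise the total weighted completion time when preemption is allowed and a processing time is learnt only when its component finishes. Policies are compared with the optimum in hindsight. For independent processing times with arbitrary distributions of finite mean, one sample of the instance suffices for a performance ratio of 85. Without independence, samples or distributional information, a randomised policy attains the ratio $O(\log\log m)$, improving on the known $O(\log m)$. Both results extend to coflow scheduling, the first with ratio 340. A lower bound of $\Omega(\log^* m)$ shows that neither the independence nor the sample can be dropped from the first result.

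## 1 Problem Description

An assembled product can be shipped only when its slowest part arrives. Each part comes from a dedicated machine, which also serves many other orders. Minimising the total completion time of the orders is known as vector job scheduling, or the concurrent open shop problem. With known processing times, the weighted problem has a 2-approximate algorithm (see Mastrolilli et al., 2010), and any smaller constant is NP-hard to achieve (Sachdeva and Saket, 2013). If each component occupies an input port and an output port of a switch, we obtain coflow scheduling (Qiu et al., 2015).

Processing times are often unknown in advance. Patkar, Poojari and Porwal (2005) posed the *general stochastic version*, in which they are independent random variables. They identified the expected maximum of sums of random variables as the obstacle, and their guarantee relative to the best fixed sequence is $m$. The guarantee of Mao et al. (2018) for non-preemptive policies grows with the number of machines and with the variability of the data.

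With preemption, round robin is within a factor 2 of the hindsight optimum on one machine (Motwani et al., 1994). The analogous question for coflows arises in data centres (Chowdhury and Stoica, 2015). Bhimaraju et al. (2020) obtained a ratio linear in the number of components per job. Lindermayr et al. (2025) made it logarithmic, in a more general model with divisible rates. To our knowledge, their $O(\log m)$ is the best previous bound for preemptive policies, even when the processing times are independent with known distributions.

We prove three results for preemptive policies, each relative to the hindsight optimum.

1. For independent processing times, one sample of the instance gives the ratio 85 for vector jobs and 340 for coflows (Theorem 1). The policy computes one starting delay per job and then shares the machines fairly.
2. For arbitrary processing times, a randomised policy with no prior information has ratio $O(\log\log m)$ for both problems (Theorem 2).
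3. For some known, correlated distributions of vector jobs, every policy has ratio $\Omega(\log^* m)$ (Theorem 3).

Preemption is necessary for a comparison with hindsight. Take one machine and $n$ independent jobs, each of length $H$ with probability $n^{-2}$ and of length 1 otherwise. For large $H$, every non-preemptive policy has ratio $\Omega(n)$.

### 1.1 Problem definition

**INDICES**

- $i,j$ range over the $n$ jobs, and $e$ over their components.
- $k$ ranges over the $m$ machines, which are divided into $\Delta$ *layers*. For vector jobs $\Delta=1$, and for coflows $\Delta=2$.

**DATA**

- $w_j>0$ is the weight of job $j$, and the integer $r_j\ge0$ is its release date.
- Each component uses one machine from every layer. We write $k\in e$ if $e$ uses $k$.
- Distinct components of a job use distinct sets of machines, so a job has at most $m^2$ components.
- The integer $p_e\ge0$ is the processing time of $e$.
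- $p_j^k$ is the total processing time of the components of $j$ that use $k$.

**VARIABLES**

- $C_j$ is the first time, no earlier than $r_j$, at which all components of $j$ are finished.

**OBJECTIVE**

- Minimise $\sum_j w_jC_j$.

**CONSTRAINTS**

- In each slot $(T-1,T]$, some components of released jobs receive one unit of processing each. No two of them may share a machine.

### 1.2 Terms

A *policy* chooses the components for each slot. It observes which components have finished, but not the remaining processing times.

$\mathrm{OPT}(p)$ is the least cost of a schedule when $p$ is known. A policy has *performance ratio* $\alpha$ if its expected cost is at most $\alpha\,E[\mathrm{OPT}(p)]$. It is then also within a factor $\alpha$ of every other policy.

We use only two properties of optimal schedules: $C_j\ge r_j$, and

$$\sum_{j:\,C_j\le t}p_j^k\le t\qquad\text{for all }k\text{ and }t\ge 0.\tag{1}$$

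We write $x^+=\max(x,0)$.

## 2 Approximate solutions for independent processing times

Fair sharing alone can fail, because a few large jobs may obstruct many machines at once. We therefore delay each job. We first bound the cost of any choice of delays, and then learn good delays from the sample.

### 2.1 Fair sharing based analysis

The rule below combines fair queueing (Demers et al., 1989) with the use of stable matchings in switches (Chuang et al., 1999).

**The fair rule.** Each component has an integer *demand* $d_e\le p_e$ and is *unmet* until it has received $d_e$ units. The components are grouped into *customers*. Customer $i$ has a weight $v_i>0$ and total demand $d_i^k$ on machine $k$. The $a$-th unit that a machine gives to customer $i$ has the *tag* $a/v_i$.

In each slot, every machine ranks the unmet components of the currently active customers that use it. Smaller next tags come first, and ties are broken arbitrarily.

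- If $\Delta=1$, each machine serves its first choice.
- If $\Delta=2$, the machines serve a stable matching between the two layers (Gale and Shapley, 1962).

In either case, an eligible component is served, or one of its machines serves a component that it ranks higher. The rule needs to know only which demands are unmet.

**Claim 1.** Suppose that component $e$ of customer $j$ is unmet after $N\ge0$ slots in which $j$ was active. Let $\mathcal A$ contain $j$ and all customers active in any of those slots. Then some $k\in e$ satisfies

$$\sum_{i\in\mathcal A}\min\Big(d_i^k,\ \frac{v_i}{v_j}\,d_j^k\Big)\ge\frac{N+1}{\Delta}.$$

*Proof.* In each of the $N$ slots, some $k\in e$ serves a unit with tag at most $d_j^k/v_j$. The last unit of $j$ on a machine of $e$ also satisfies this bound and has not been served. So some $k\in e$ has at least $(N+1)/\Delta$ such units. The sum is an upper bound on their number. ∎

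**Formulation.** We adapt the single machine inequalities of Queyranne (1993) to the square roots of completion times. Define

$$K_k=\Big\{z\in\mathbb R^n:\ \sum_{j\in S}p_j^kz_j\ge\frac23\Big(\sum_{j\in S}p_j^k\Big)^{3/2}\text{ for every set }S\text{ of jobs}\Big\}.$$

This set is closed and convex, and increasing a coordinate preserves membership.

For any feasible schedule, the vector $(\sqrt{C_j})_j$ lies in every $K_k$. To see this, order $S$ by completion time and apply (1). The left side is then at least the integral of $\sqrt x$ from 0 to $\sum_{j\in S}p_j^k$.

Conversely, if $z\in K_k$ and $x\ge0$, the inequality for $S=\{j:z_j\le x\}$ gives

$$\sum_{j:\,z_j\le x}p_j^k\le\frac94x^2.\tag{2}$$

Throughout this section, norms, distances and gradients refer to the inner product $\langle u,z\rangle=\sum_jw_ju_jz_j$.

**The delayed policy.** Given $u\in\mathbb R^n$, put

$$\sigma_j=\max(r_j,\ 18\Delta u_j^2).$$

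Apply the fair rule with the jobs as customers, $v_j=w_j$ and $d_e=p_e$. Job $j$ is active in the slots $(T-1,T]$ with $T>\sigma_j$.

**Claim 2.** For every $p$ and $u$, the delayed policy costs at most

$$2\sum_jw_jr_j+36\Delta\Big(\|u\|^2+\sum_k\operatorname{dist}(u,K_k)^2\Big).$$

*Proof.* Let $z^k$ be the point of $K_k$ nearest to $u$. Fix a real $T>0$ and let $\mathcal A=\{i:\sigma_i<T\}$. Call $i\in\mathcal A$ *light on $k$* if $z_i^k\le\sqrt{T/(9\Delta)}$. Let $B_k(T)$ be the weight of the jobs of $\mathcal A$ that are not light on $k$. By (2), the light jobs have total processing time at most $T/(4\Delta)$ on $k$.

Consider a job $j$ with $C_j>T\ge2\sigma_j$. It has been active for $N=\lfloor T\rfloor-\lfloor\sigma_j\rfloor$ slots, and $N+1>T/2$. By Claim 1 we can assign it to a machine $k$ for which

$$\frac{T}{2\Delta}\le\sum_{i\in\mathcal A}\min\Big(p_i^k,\frac{w_i}{w_j}p_j^k\Big)\le\frac{T}{4\Delta}+B_k(T)\frac{p_j^k}{w_j}.$$

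Thus $w_j\le4\Delta B_k(T)p_j^k/T$. Summing, the light jobs assigned to $k$ weigh at most $B_k(T)$. The other jobs assigned to $k$ weigh at most $B_k(T)$ by definition. Integrating over $T$ gives

$$\sum_jw_jC_j\le2\sum_jw_j\sigma_j+2\sum_k\int_0^\infty B_k(T)\,dT.$$

Job $i$ contributes to $B_k(T)$ only when $18\Delta u_i^2<T<9\Delta(z_i^k)^2$. Since $z^2\le2u^2+2(z-u)^2$, this interval has length at most $18\Delta(z_i^k-u_i)^2$. The integral is therefore at most $18\Delta\operatorname{dist}(u,K_k)^2$. Finally, $\sigma_j\le r_j+18\Delta u_j^2$. ∎

### 2.2 Convex programming based analysis

Claim 2 has replaced the maximum over machines by a sum. We now show that this sum costs no factor of $m$. The method is the stability argument for regularised empirical minimisation (Bousquet and Elisseeff, 2002), in its multiplicative form for smooth losses (Srebro et al., 2010). Here each machine plays the part of one data point.

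We assume that the processing times have finite means and satisfy the following condition.

> **(I)** Within each layer, the vectors $(p_1^k,\dots,p_n^k)$ of the different machines $k$ are independent.

This holds when all the $p_e$ are independent. For vector jobs, it also permits arbitrary correlation between components on the same machine.

Let $p'$ be an independent sample with the distribution of $p$, and let $K_k'$ be the corresponding sets. For each layer $L$, compute the minimiser $u^L$ of

$$F(u)=2\|u\|^2+\sum_{k\in L}\operatorname{dist}(u,K_k')^2.\tag{3}$$

Write $\delta_k=\operatorname{dist}(u^L,K_k')$ for $k\in L$.

**Claim 3.** $\displaystyle \|u^L\|^2+4\sum_{k\in L}\delta_k^2\le\frac{16}{7}\,\mathrm{OPT}(p')$.

*Proof.* Let $u^*$ consist of the square roots of the optimal completion times for $p'$. It lies in every $K_k'$, and $\|u^*\|^2=\mathrm{OPT}(p')$.

Let $y^k$ be the projection of $u^L$ onto $K_k'$. The gradient of $\operatorname{dist}(\cdot,K_k')^2$ at $u^L$ is $2(u^L-y^k)$. Optimality therefore gives $2u^L=\sum_{k\in L}(y^k-u^L)$. The projection inequality gives $\langle y^k-u^L,u^*-u^L\rangle\ge\delta_k^2$. Hence

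$$\sum_{k\in L}\delta_k^2\le2\langle u^L,u^*-u^L\rangle.$$

With $a=\|u^L\|$ and $b=\|u^*\|$, the left side of the claim is at most $8ab-7a^2\le16b^2/7$. ∎

**Claim 4.** For $k\in L$, we have $E[\operatorname{dist}(u^L,K_k)^2]\le4E[\delta_k^2]$.

*Proof.* Delete the term of machine $k$ from (3), and let $u^{-k}$ minimise what remains. The remaining function is 4-strongly convex, and its gradient at $u^L$ has norm $2\delta_k$. Consequently

$$\|u^L-u^{-k}\|\le\tfrac12\delta_k,\qquad \operatorname{dist}(u^{-k},K_k')\le\tfrac32\delta_k.$$

By (I), $u^{-k}$ is independent of $K_k'$. It is also independent of $K_k$. Thus $\operatorname{dist}(u^{-k},K_k)$ and $\operatorname{dist}(u^{-k},K_k')$ have the same distribution. Minkowski's inequality now gives

$$\sqrt{E[\operatorname{dist}(u^L,K_k)^2]}\le\Big(\frac12+\frac32\Big)\sqrt{E[\delta_k^2]}.\qquad∎$$

Run the delayed policy with $u_j=\max_Lu_j^L$. Then $\|u\|^2\le\sum_L\|u^L\|^2$, and increasing coordinates cannot increase the distance to any $K_k$. By Claims 2–4, the expected cost is at most

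$$\Big(2+\frac{576}{7}\Delta^2\Big)E[\mathrm{OPT}(p)]\le84.3\,\Delta^2\,E[\mathrm{OPT}(p)].$$

**Computing the delays.** Introducing a vector $z^k\in K_k'$ for each machine makes (3) a convex quadratic program. Write $x^{3/2}$ as the maximum of its tangents. This shows that a most violated inequality of $K'_k$ is attained by a prefix of the jobs sorted by $z_j^k$, so separation takes polynomial time.

The ellipsoid method then approximates $u^L$ to any polynomial number of bits. We round its coordinates upwards. This increases no distance, and adds at most $10^{-3}\,\mathrm{OPT}(p')$ to the squared norm. We have proved the following.

**Theorem 1.** *Let the processing times have finite means and satisfy (I). Given the jobs and one independent sample of the processing times, we can compute in polynomial time a deterministic preemptive policy with performance ratio at most $85\Delta^2$. This is 85 for vector jobs and 340 for coflows.*

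For vector jobs, the machines need no communication once the delays have been announced.

## 3 Approximate solutions for arbitrary processing times

The policy now knows $m$, learns of each job at its release date, and has no information about $p$. We fix $p$ and take expectations over the random choices of the policy. The resulting bound holds under every joint distribution. Jobs with no processing requirement are ignored, so all completion times are at least 1.

### 3.1 Sampling based analysis

We use phases of doubling length, as in Hall et al. (1997). Obstructing jobs are removed by the local ratio technique of Bar-Yehuda and Even (1985). Used directly, this would need $O(\log m)$ rounds per phase. We run nearly all of those rounds on a small random subset of the components, where they are cheap. This is in the spirit of the sampling method of Clarkson (1995).

**Phases.** There is a phase for each $t=1,2,4,\dots$. It occupies the interval $(\Lambda t,2\Lambda t]$, where the integer $\Lambda$ is fixed below.

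Let $U$ be the set of unfinished jobs with $r_j\le t$, and let $\omega$ be its weight. If $U$ is empty, the phase is idle. A job of $U$ is *good* if a fixed optimal schedule completes it by time $t$, and *bad* otherwise. The policy does not know which jobs are good.

Within the phase, $p_e$ denotes the processing time remaining at its start, and $w_e$ is the weight of the job containing $e$. Every job of $U$ starts *live*, with a budget of $w_j$. A *discarded* job waits for the next phase. A component is live if its job is.

Given demands $d_e\le p_e$, let $a_e$ be the number of units that $e$ has received in the phase, and put

$$h_e=\min(d_e,a_e+1).$$

The policy knows $h_e$, because it knows whether the demand is met. An integer $\kappa$ is a *valid capacity* if the good jobs have total demand at most $\kappa$ on each machine. By (1), $t$ is always valid.

**Prune($\kappa$).** While some machine $k$ has $\sum_{e\text{ live},\,k\in e}h_e>2\kappa$, do the following. Decrease the budgets of the live jobs in proportion to their contributions to this sum. When a budget reaches zero, discard that job.

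**Claim 5.** If all capacities used in a phase are valid, the jobs discarded by Prune weigh at most twice as much as the bad jobs.

*Proof.* The good jobs contribute at most $\kappa$ to a sum exceeding $2\kappa$. So bad jobs pay at least half of every decrease. The discarded weight is at most the total decrease. ∎

**Round($\kappa,v$).** Here $v$ assigns a positive weight to each component. Let $A_k$ be the $v$-weight of the unmet live components using $k$. Offer each unmet live component

$$\Big\lfloor\frac{8\kappa v_e}{\max_{k\in e}A_k}\Big\rfloor$$

further units, stopping when its demand is met. Then call Prune($\kappa$).

The offers on each machine total at most $8\kappa$, so they fit into $8\kappa$ slots. For $\Delta=2$ this is König's edge colouring theorem for bipartite multigraphs.

**Claim 6.** A round at least halves the total $v$-weight of the unmet live components. If $v\equiv1$, it also at least halves their maximum number on a machine.

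*Proof.* A live component that is still unmet has $h_e>8\kappa v_e/\max_{k\in e}A_k$. Assign it to a machine attaining the maximum. After pruning, the components assigned to $k$ have $v$-weight at most $A_k/4$. The first assertion follows, since $\sum_kA_k$ counts each component at most twice.

If $v\equiv1$ and $N=\max_kA_k$, each unmet live component has $h_e>8\kappa/N$. At most $N/4$ of them remain on any machine. ∎

**The algorithm.** Set

$$\ell=\lceil\log_2(2m)\rceil,\quad f=\frac1\ell,\quad \tau=\Big\lfloor\frac{t}{100\ell^2}\Big\rfloor,\quad R=\lceil\log_2(12800\ell^2)\rceil,$$

and let $q_e=\min(p_e,\tau)$. A phase has four steps, of which the first three are omitted if $\tau=0$.

1. Draw independent $\xi_e\in\{0,1\}$ with mean $f$. With demands $\xi_eq_e$, perform Round($\lceil2ft\rceil,w$) a total of $2\ell+5$ times. Discard every job with an unmet component.
2. With demands $q_e$, run the fair rule for $32t$ slots. Each live component is a separate customer, of weight $w_e$.
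3. With demands $q_e$, perform Round($t,w$) a total of $R$ times. Discard every job with an unmet component.
4. With demands $p_e$, call Prune($t$). Then perform Round($t,1$) a total of $R$ times.

If $\tau\ge1$, then $ft\ge100\ell\tau$ and $\lceil2ft\rceil\le3ft$. Step 1 thus needs at most $(2\ell+5)\cdot24ft\le168t$ slots. We may take

$$\Lambda=200+16R=O(\log\log(m+3)).$$

**What the sample reveals.** Assume $\tau\ge1$, and write $e\in J$ when $e$ belongs to a job of $J$. The set $J$ of jobs that survive Step 1 has been pruned and has all its demands met. Therefore

$$\sum_{e\in J,\ k\in e}\xi_eq_e\le6ft\qquad\text{for every }k.\tag{4}$$

Since $J$ depends on $\xi$, we need a statement that holds for all $J$ at once. Define

$$D_k(J,\lambda)=\sum_{e\in J,\ k\in e}\min(q_e,\lambda w_e),\qquad \mathcal L=\Big\{\frac{2^it}{m^2\omega}:\ i=0,\dots,3\ell\Big\}.$$

**Claim 7.** With probability at least $15/16$, both of the following hold.

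(a) The capacity in Step 1 is valid.

(b) For every $\lambda\in\mathcal L$ and every $J\subseteq U$ satisfying (4), at most $4\lambda\omega/(ft)$ machines have $D_k(J,\lambda)\ge16t$.

*Proof.* On each machine, the sampled demand of the good jobs is a sum of independent terms in $[0,\tau]$, with mean at most $ft$. By Chernoff's bound, (a) fails with probability at most $me^{-ft/(3\tau)}\le1/32$.

For (b), fix $\lambda$ and a nonempty set $M$ of machines in one layer. Put $y_e=\min(q_e,\lambda w_e)$ and $\beta_j=\min(\tau,\lambda w_j)$. For $j\in U$, define

$$X_j=\sum_e y_e\,(f/2-\xi_e),$$

where the sum is over the components of $j$ that use a machine of $M$. The $X_j$ are independent.

For $0\le x\le1$,

$$E\big[\exp(x(f/2-\xi_e))\big]\le\exp\big(fx/2-f(1-\exp(-x))\big)\le1.$$

Hence $E[\exp(X_j/\beta_j)]\le1$, and $\Pr[X_j>x]\le\exp(-x/\beta_j)$ for all $x\ge0$. Integrating this tail bound,

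$$E\Big[\exp\frac{X_j^+}{2\tau}\Big]\le1+\frac{\beta_j}{2\tau-\beta_j}\le\exp\frac{\lambda w_j}{\tau}.$$

By Markov's inequality,

$$\sum_{j\in U}X_j^+\le2\lambda\omega+ft|M|\tag{5}$$

except with probability $\exp(-ft|M|/(2\tau))\le\exp(-50\ell|M|)$. Summed over $\lambda$ and $M$, the failure probability is at most

$$(3\ell+1)\sum_{s\ge1}m^s\exp(-50\ell s)\le\frac1{32}.$$

Suppose that (5) holds for all $\lambda$ and $M$. Given $J$ and $\lambda$, let $M$ consist of the machines of one layer with $D_k(J,\lambda)\ge16t$. By (4),

$$\sum_{j\in J}X_j\ge(8ft-6ft)|M|.$$

Comparison with (5) gives $|M|\le2\lambda\omega/(ft)$. There are at most two layers, so (b) follows. ∎

**Claim 8.** If (b) holds, the unmet live components after Step 2 weigh at most $400\ell^2\omega$.

*Proof.* Let $J$ be the set of live jobs. Let $\lambda_k$ be the largest $\lambda\in\mathcal L$ with $D_k(J,\lambda)<16t$. It exists, because $D_k\le t$ at the smallest element of $\mathcal L$.

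By Claim 1, each unmet live component $e$ can be assigned to a machine $k\in e$ with $D_k(J,q_e/w_e)\ge16t$. Then $q_e>\lambda_kw_e$, so $e$ contributes $\lambda_kw_e$ to $D_k(J,\lambda_k)$. The components assigned to $k$ therefore weigh at most $16t/\lambda_k$.

The largest element of $\mathcal L$ is at least $mt/\omega$. The machines with this value of $\lambda_k$ contribute at most $16\omega$ in all.

For any other $\lambda\in\mathcal L$, a machine with $\lambda_k=\lambda$ has $D_k(J,2\lambda)\ge16t$. By (b) there are at most $8\lambda\omega/(ft)$ such machines, and together they contribute at most $128\ell\omega$. There are $3\ell$ such values of $\lambda$, so the total is at most $(16+384\ell^2)\omega$. ∎

**Performance guarantee.** Suppose that (a) and (b) hold. The components initially weigh at most $m^2\omega$. By Claim 6, the jobs discarded at the end of Step 1 weigh at most $\omega/32$. By Claims 6 and 8, the same bound holds at the end of Step 3.

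At the start of Step 4, every unfinished live component has $h_e=\tau+1>t/(100\ell^2)$. This is also true if $\tau=0$. After pruning, each machine has fewer than $200\ell^2$ such components. By Claim 6, the $R$ rounds then finish every job that stays live.

Let $F_t$ be the expected weight unfinished after phase $t$, with $F_{1/2}=\sum_jw_j$. Let $W_t$ be the weight unfinished at time $t$ in the optimal schedule. It includes the bad jobs and the jobs with $r_j>t$. Claim 5 accounts for the pruned jobs. The other discards contribute at most $\omega/16$, and failure of (a) or (b) contributes at most $\omega/16$ in expectation. Thus

$$F_t\le2W_t+\tfrac18F_{t/2}.$$

All sums below are over powers of two. We have $\sum_{t\ge1}tW_t\le2\,\mathrm{OPT}(p)$ and $F_{1/2}\le\mathrm{OPT}(p)$. Every partial sum $S$ of $\sum_{t\ge1/2}tF_t$ therefore satisfies

$$S\le\tfrac92\,\mathrm{OPT}(p)+\tfrac14S,$$

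so that $S\le6\,\mathrm{OPT}(p)$. The expected cost is at most $\sum_{t\ge1}2\Lambda tF_{t/2}\le24\Lambda\,\mathrm{OPT}(p)$.

**Theorem 2.** *For vector jobs and coflows on $m\ge3$ machines, there is a randomised preemptive online policy with no prior information about the processing times whose expected cost, on every fixed instance, is $O(\log\log m)\cdot\mathrm{OPT}(p)$. It uses polynomial time per slot.*

### 3.2 Worst case examples

We now take $\Delta=1$, unit weights and no release dates. The construction hides a hard instance behind a set of blocking jobs, and hides the blocking jobs behind many decoy machines. Each repetition delays every policy by about half a unit of time, while hardly affecting the optimum.

We allow fractional processing times, and allow the policy to preempt at any moment. At the end we rescale to integers. For a fixed input distribution it suffices to consider deterministic policies.

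Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. Define $T_0=0$ and $T_{i+1}=(1-2\varepsilon)(T_i+\frac12-\varepsilon)$.

**Claim 9.** For each $i\ge0$ there is a distribution $\mathcal D_i$ on instances with $n_i$ jobs and $m_i$ machines, with the following properties.

(a) Every $p_j^k$ lies in $(0,1]$ and is a multiple of a number $s_i$, where $1/s_i$ is an integer.

(b) Every instance has a non-preemptive schedule in which the average of $\max(1,C_j)$ is at most $1+2\varepsilon i$.

(c) Every policy has expected average completion time at least $T_i$.

*Proof.* For $i=0$, take one job of length 1 on one machine. Given $\mathcal D_i$, set

$$\eta=\frac{\varepsilon s_i}{n_i},\qquad b=\frac{m_in_i}{\varepsilon\eta},\qquad c=\frac{b(b+n_i+1)}{\varepsilon},$$

$$n_{i+1}=n=b+cn_i,\qquad s_{i+1}=s=\frac{\varepsilon s_i}{n}.$$

Partition the $n$ jobs uniformly at random into $b$ *blockers* and $c$ groups of size $n_i$. Give each group an independent instance from $\mathcal D_i$ on its own $m_i$ machines. Call these machines *real*, and the components of these instances *inner*. On a real machine, each blocker has processing time 1, and each job of another group has processing time $s$.

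Let $\mathcal V$ be the set of vectors of $n$ positive multiples of $s$ with sum at most 1. Add $Z$ *decoy* machines, whose vectors of processing times are independent and uniform on $\mathcal V$, where

$$Z=|\mathcal V|\,(2cm_i^2/\varepsilon)^2.$$

Finally, permute all the machines at random. Property (a) is clear.

*The schedule in hindsight.* The decoys finish by time 1. A real machine first serves the other groups, which takes at most $ns\le\varepsilon$. It then follows the schedule for its inner instance, without idling, and serves the blockers last. For a job in a group, $\max(1,C_j)$ increases by at most $\varepsilon$. The blockers contribute at most $b(b+n_i+1)\le\varepsilon n$ in total. This proves (b).

*Real machines resemble decoys.* Fix a policy, and call its observations up to time $1/2$ its *view*. The instances giving a particular view form a product of sets $B_k$, one per machine. The set $B_k$ prescribes the lengths of the finished components, and strict lower bounds for the others. It meets $\mathcal V$, because raising each unfinished component to the next multiple of $s$ gives a sum of at most $1/2+ns\le1$.

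Suppose that $Z'\ge Z$ positions hold decoys, and that the other machines have fixed vectors. Let $\nu$ be the uniform measure on $\mathcal V$, and let $x$ be a possible vector of a real machine. Replacing decoy $k$ by $x$ creates no new views, and multiplies the probability of each view by

$$L_k=\frac{\mathbf 1[x\in B_k]}{\nu(B_k)}\le|\mathcal V|.$$

Replacing two distinct decoys $k,k'$ by $x$ multiplies it by $L_kL_{k'}$. It follows that

$$E[L_k]=E[L_kL_{k'}]=1,\qquad E[L_k^2]\le|\mathcal V|.$$

The average of the $L_k$ thus has variance at most $|\mathcal V|/Z$. So placing $x$ at a uniformly random one of these positions changes the distribution of the view by at most $\sqrt{|\mathcal V|/Z}$ in total variation.

*Inner components receive little processing.* Fix a real machine $a$. Let $\mathcal E_a$ be the event that one of its inner components receives $\eta$ units by time $1/2$. Given the partition and the position of $a$, this event is determined by the view.

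Replace the other real machines by decoys, one at a time, each time conditioning on all the real vectors and on the remaining real positions. By the preceding estimate, $\Pr[\mathcal E_a]$ changes in total by at most

$$cm_i\sqrt{|\mathcal V|/Z}=\frac{\varepsilon}{2m_i}.$$

In this modified experiment, condition on the decoys, the position of $a$, and the union $Y$ of the blockers and the group of $a$. The group is a uniformly random $n_i$-subset of $Y$.

Since $\eta<s_i$, the run agrees, until $\mathcal E_a$ occurs, with the run in which all jobs of $Y$ have length 1 on $a$. In that run, at most $1/(2\eta)$ of them receive $\eta$ units on $a$ by time $1/2$. The group contains one of these with probability at most $n_i/(2\eta b)=\varepsilon/(2m_i)$.

Hence $\Pr[\mathcal E_a]\le\varepsilon/m_i$ in the original experiment. For any fixed group, with probability at least $1-\varepsilon$, none of its inner components receives $\eta$ units by time $1/2$.

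*Induction.* Condition on everything except the inner instance of this group. Because $\eta<s_i$, the event just described does not depend on that instance. When it occurs, neither does the run up to time $1/2$.

We then obtain a policy for $\mathcal D_i$. It spends time $n_i\eta\le\varepsilon$ reproducing the processing done so far, and afterwards imitates the given policy. By induction, the conditional expected average completion time of the group is at least $T_i+1/2-\varepsilon$. The groups contain at least a fraction $1-\varepsilon$ of all jobs, so (c) follows. ∎

Take $g$ levels and $\varepsilon=1/(10g)$. The hindsight optimum has average completion time at most $1.2$, whereas

$$T_g\ge(1-2\varepsilon)^g\,g\,(\tfrac12-\varepsilon)\ge0.32\,g.$$

Every policy therefore has ratio at least $g/4$.

Let $N_i=\max(n_i,m_i,1/s_i,1/\varepsilon)$. Since $|\mathcal V|\le s^{-n}$, we have $N_{i+1}\le2^{N_i^{O(1)}}$, and so $\log^*m_g=O(g)$. We rescale time by $1/s_g$ and add unused machines as needed.

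**Theorem 3.** *For every $m$ there is a distribution of vector jobs on $m$ machines, with unit weights and no release dates, on which every preemptive policy has performance ratio $\Omega(\log^*m)$. This holds even if the policy is randomised and knows the distribution.*

Thus Theorem 1 fails without independence, however many samples are given. By averaging, every policy without prior information also has ratio $\Omega(\log^*m)$ on some fixed instance. A fixed instance satisfies (I), so the sample cannot be dropped either.

## 4 Summary

With preemption, the general stochastic version of vector job scheduling has a constant performance ratio, even against the hindsight optimum. The constant depends neither on the number of machines nor on the distributions. One sample, one convex program and fair sharing suffice, and the same approach works for coflows. We have not optimised the constants.

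For correlated or wholly unknown processing times, the best ratio of a randomised policy lies between $\Omega(\log^*m)$ and $O(\log\log m)$. We have not closed this gap. We also do not know whether the upper bound can be attained deterministically.
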